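\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eB}{\hat{\varepsilon}^{B}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\begin{document}

\title{A Short Proof of the Limiting Moments and Root-Mean-Square Error of the
Bayesian MMSE Error Estimator in the Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimate of classification error is useful only if one knows how far it is
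likely to be from the true error. For linear discriminant analysis (LDA) in the
Gaussian model with known covariance, Zollanvari and Dougherty answered this
question for the Bayesian minimum mean-square-error (MMSE) estimator when
dimension, sample size, and prior certainty grow together. Their six theorems
give the limiting first, second, and cross moments, both for fixed class means
and on average over the prior. We prove all six in about a page, without
computing the variance or covariance of any quadratic form. For fixed means, we
write the discriminant in terms of squared distances and apply an approximate
Pythagorean theorem. For random means, no calculation involving the estimator
is needed: being a conditional expectation of the true error, it inherits the
limit of the true error. This step also extends the result to non-conjugate
priors.
\end{abstract}

\section{Introduction}

When data are scarce, a single sample has to serve both for designing a
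classifier and for estimating its error. The true error $\eps$ and the estimate
$\hat\eps$ are then dependent random variables, and the usual measure of their
disagreement is the root-mean-square (RMS) error,
\begin{equation}\label{rms}
\mathrm{RMS}[\hat\eps]=\sqrt{E[\hat\eps^{2}]-2E[\hat\eps\eps]+E[\eps^{2}]}.
\end{equation}
Evaluating it calls for a cross moment as well as the marginal moments.

For LDA, such moments are commonly studied by letting the dimension $p$ and the
sample size grow at comparable rates. The limit of the expected true error goes
back to Raudys and Deev; see the review \cite{RY}. Second and cross moments for
resubstitution and leave-one-out were found in \cite{ZBD}. Dalton and Dougherty
introduced the Bayesian MMSE error estimator \cite{DD1} and computed its
mean-square error given the sample \cite{DD2}. Zollanvari and Dougherty
\cite{ZD} then determined its double-asymptotic moments. Their result has a
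conditional part, in which the class means are fixed (Theorems 1, 3, and 4
there), and an unconditional part, in which the means are drawn from the prior
(Theorems 2, 5, and 6).

The proofs in \cite{ZD} expand the discriminant into linear, bilinear, and
quadratic forms and calculate their variances, first over the sample and then
over the prior. Our purpose is to obtain the same result without these
calculations. We use the fact that adding independent high-dimensional noise to
a vector increases its squared length by a nearly constant amount. This fact is
well known. Hall, Marron, and Neeman \cite{HMN} based their geometric analysis
of classifiers, including the centroid rule, on it, with $p\to\infty$ and the
sample size fixed. What we add are two reductions that make it sufficient for
the Bayesian estimator. They are described in Section~\ref{sec:bee}.

The model is that of \cite{ZD}. For $i=0,1$, class $i$ has distribution
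$N(\bmu_i,\Sig)$ on $\mathbb R^p$ and a fixed, known probability
$\alpha_i\in(0,1)$. The positive definite matrix $\Sig$ is known. Given
$\bmu=(\bmu_0,\bmu_1)$, the sample $S_n$ consists of independent points, $n_i$
of them from class $i$, with sample means $\xb_0$ and $\xb_1$. We write
$i'=1-i$ and
\[
\|\ba\|^2=\ba^T\Sig^{-1}\ba,\qquad
\eta_{\ba,\mathbf b}=\|\ba-\mathbf b\|^2,\qquad
\delta_{\bmu}^2=\eta_{\bmu_0,\bmu_1},\qquad
\hat\delta^2=\eta_{\xb_0,\xb_1}.
\]
Almost surely $\hat\delta>0$. LDA assigns $\bx$ to class 1 exactly when
$W(\bx)\le c=\log(\alpha_1/\alpha_0)$, where
\[
W(\bx)=\Big(\bx-\frac{\xb_0+\xb_1}{2}\Big)^T\Sig^{-1}(\xb_0-\xb_1).
\]
The function $W$ is affine, and it is also a difference of squared distances:
\begin{equation}\label{dist}
2(-1)^iW(\bx)=\eta_{\bx,\xb_{i'}}-\eta_{\bx,\xb_i}.
\end{equation}
With the sample held fixed, $\bx\sim N(\ba,t\Sig)$ implies
$W(\bx)\sim N(W(\ba),t\hat\delta^2)$. Hence the true error is
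$\eps=\alpha_0\eps_0+\alpha_1\eps_1$, where
\begin{equation}\label{true}
\eps_i=\Phi\Big((-1)^i\,\frac{c-W(\bmu_i)}{\hat\delta}\Big)
\end{equation}
and $\Phi$ is the standard normal distribution function.

\section{Bayesian MMSE Error Estimator}\label{sec:bee}

For a given prior on $\bmu$, the Bayesian MMSE error estimator \cite{DD1} is
the posterior mean of the true error:
\begin{equation}\label{post}
\eB=\alpha_0\eB_0+\alpha_1\eB_1,\qquad \eB_i=E[\eps_i\mid S_n].
\end{equation}
Except in Corollary~\ref{cor}, the prior makes $\bmu_0$ and $\bmu_1$
independent, with $\bmu_i\sim N(\bm_i,\Sig/\nu_i)$ and $\nu_i>0$. They are then
independent under the posterior too, with distributions
$N(\bm_i^*,\Sig/\nu_i^*)$, where
\[
\bm_i^*=\frac{\xb_i+\beta_i\bm_i}{1+\beta_i},\qquad
\beta_i=\frac{\nu_i}{n_i},\qquad \nu_i^*=n_i+\nu_i .
\]
Given $S_n$, a new point from class $i$ has distribution
$N(\bm_i^*,(1+1/\nu_i^*)\Sig)$, and $\eB_i$ is the probability of
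misclassifying it. As in \eqref{true}, we get the closed form of \cite{DD1},
\begin{equation}\label{closed}
\eB_i=\Phi\Big((-1)^i\,
\frac{c-W(\bm_i^*)}{\hat\delta\sqrt{1+1/\nu_i^*}}\Big).
\end{equation}

The difficulty in \eqref{closed} is that $W$ and $\bm_i^*$ depend on the same
sample. The first reduction removes it. Since $W$ is affine, and
$2(-1)^iW(\xb_i)=\hat\delta^2$ by \eqref{dist},
\begin{equation}\label{affine}
2(-1)^iW(\bm_i^*)=\frac{\hat\delta^2+\beta_i\cdot2(-1)^iW(\bm_i)}{1+\beta_i}.
\end{equation}
On the right, $W$ is evaluated only at the nonrandom point $\bm_i$.

The second reduction applies when expectations are taken over both the prior
and the sample. By \eqref{post} and Jensen's inequality, every constant $h$
satisfies
\begin{equation}\label{jensen}
E_{\bmu,S_n}|\eB_i-h|
=E_{\bmu,S_n}\big|E[\eps_i-h\mid S_n]\big|
\le E_{\bmu,S_n}|\eps_i-h|.
\end{equation}
In the unconditional case it is therefore enough to study the true error.

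\section{Bayesian-Kolmogorov Asymptotic Conditions}\label{sec:cond}

Consider a sequence of problems indexed by $p\to\infty$. All parameters other
than $\alpha_0$ and $\alpha_1$ may depend on $p$. A bar over $\delta$,
$\Delta$, or $\eta$ denotes a finite limit, and $\toP$ denotes convergence in
probability. We assume
\[
p/n_i\to J_i\in[0,\infty),\qquad \beta_i\to\gamma_i\in[0,\infty),
\qquad i=0,1,
\]
so that $n_i\to\infty$, together with one of the following conditions.

\begin{itemize}
\item[(C)] \emph{Conditional case.} The class means are nonrandom,
$\delta_{\bmu}^2\to\bar\delta_{\bmu}^2$,
$\eta_{\bm_i,\bmu_j}\to\bar\eta_{\bm_i,\bmu_j}$ for $i,j=0,1$, and
\[
D=\bar\delta_{\bmu}^2+J_0+J_1>0 .
\]
\item[(U)] \emph{Unconditional case.} The class means are drawn from the
prior, $\eta_{\bm_0,\bm_1}\to\bar\Delta_{\bm}^2$, $\gamma_0,\gamma_1>0$, and
\[
F=\bar\Delta_{\bm}^2+J_0+J_1+\frac{J_0}{\gamma_0}+\frac{J_1}{\gamma_1}>0 .
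\]
\end{itemize}

These cover the Bayesian-Kolmogorov conditions of \cite{ZD}. There, all inner
products among the nonrandom mean vectors are assumed to converge, which implies
convergence of the distances above. The positivity requirements are implicit in
\cite{ZD}, whose formulas divide by $\sqrt D$ in the conditional case and by
$\sqrt F$, $\gamma_0$, and $\gamma_1$ in the unconditional case.

\section{Moments of $\eB_i$}

We state the limits for an arbitrary continuous function of the four errors, so
that first, second, and cross moments are treated together. Proofs are in the
Appendix.

\subsection{Conditional Moments}

\begin{theorem}\label{thm:C}
Assume \textup{(C)} and put
\[
e_i^B=\Phi\Big((-1)^i\,\frac{c-G_i^B}{\sqrt D}\Big),\qquad
e_i=\Phi\Big((-1)^i\,\frac{c-G_i}{\sqrt D}\Big),
\]
where
\begin{align*}
G_i^B&=\frac{(-1)^i}{2(1+\gamma_i)}
\Big(\gamma_i(\bar\eta_{\bm_i,\bmu_{i'}}-\bar\eta_{\bm_i,\bmu_i})
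+\bar\delta_{\bmu}^2+(1-\gamma_i)J_i+(1+\gamma_i)J_{i'}\Big),\\
G_i&=\frac{(-1)^i}{2}\big(\bar\delta_{\bmu}^2+J_{i'}-J_i\big).
\end{align*}
Then, for every continuous $f:[0,1]^4\to\mathbb R$,
\[
E_{S_n}\big[f(\eB_0,\eB_1,\eps_0,\eps_1)\mid\bmu\big]
\to f(e_0^B,e_1^B,e_0,e_1).
\]
\end{theorem}

In particular, for $i,j=0,1$,
\[
E_{S_n}[\eB_i\mid\bmu]\to e_i^B,\qquad
E_{S_n}[\eB_i\eB_j\mid\bmu]\to e_i^Be_j^B,\qquad
E_{S_n}[\eB_i\eps_j\mid\bmu]\to e_i^Be_j .
\]
These limits, and their sums with weights $\alpha_i$ or $\alpha_i\alpha_j$, are
Theorems 1, 3, and 4 of \cite{ZD}.

\subsection{Unconditional Moments}

\begin{theorem}\label{thm:U}
Assume \textup{(U)} and put
\[
h_i=\Phi\Big((-1)^i\,\frac{c-H_i}{\sqrt F}\Big),\qquad
H_i=\frac{(-1)^i}{2}\Big(\bar\Delta_{\bm}^2+J_{i'}-J_i
+\frac{J_0}{\gamma_0}+\frac{J_1}{\gamma_1}\Big).
\]
Then, for every continuous $f:[0,1]^4\to\mathbb R$,
\[
E_{\bmu,S_n}\big[f(\eB_0,\eB_1,\eps_0,\eps_1)\big]\to f(h_0,h_1,h_0,h_1).
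\]
\end{theorem}

In particular, $E_{\bmu,S_n}[\eB_i]\to h_i$, and the three moments
\[
E_{\bmu,S_n}[\eB_i\eB_j],\qquad E_{\bmu,S_n}[\eB_i\eps_j],\qquad
E_{\bmu,S_n}[\eps_i\eps_j]
\]
all tend to $h_ih_j$. These limits and their weighted sums are Theorems 2, 5,
and 6 of \cite{ZD}.\footnote{We follow the arXiv version and correct two
misprints. In the second display of its Theorem~2, $\eB_i$ should be $\eB$. In
the second display of its Theorem~6, $H_i$ and $H_j$ should carry minus signs,
as the first display of that theorem and Theorem~5 require.}

The proof does not use the closed form \eqref{closed}, and it uses the Gaussian
prior only to show that $\delta_{\bmu}^2$ concentrates. It therefore gives
more.

\begin{corollary}\label{cor}
Let $p/n_i\to J_i<\infty$. Take any sequence of priors under which
$\delta_{\bmu}^2\toP L$, where $L$ is a finite constant with $L+J_0+J_1>0$, and
define $\eB_i$ by \eqref{post}. Then the conclusion of Theorem~\ref{thm:U}
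holds with $F=L+J_0+J_1$ and $H_i=(-1)^i(L+J_{i'}-J_i)/2$.
\end{corollary}

For example, suppose that the coordinates of
$\sqrt p\,\Sig^{-1/2}(\bmu_0-\bmu_1)$ are independent copies of a fixed variable
$\xi$ with $0<E[\xi^2]<\infty$. By the law of large numbers, the corollary
applies with $L=E[\xi^2]$. Here $\xi$ may have an atom at zero or an infinite
fourth moment.

\section{Examination of the RMS}

Inserting the limiting moments into \eqref{rms} gives the RMS limits of
\cite{ZD}. Under (C) and (U), respectively,
\[
\mathrm{RMS}_{S_n}[\eB\mid\bmu]\to
\big|\alpha_0(e_0^B-e_0)+\alpha_1(e_1^B-e_1)\big|,
\qquad
\mathrm{RMS}_{\bmu,S_n}[\eB]\to0 .
\]
In both cases the variances and the covariance of $\eB$ and $\eps$ tend to
zero.

The second limit also has a direct proof with a rate. The mean-square error
given the sample is a posterior variance, evaluated exactly in \cite{DD2}. The
standard variance bound for Lipschitz functions gives the following estimate,
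which is not needed for Theorems~\ref{thm:C} and~\ref{thm:U}.

\begin{proposition}\label{prop}
In every dimension and for all sample sizes,
\[
\mathrm{RMS}_{\bmu,S_n}[\eB]^2\le\frac1{2\pi}
\Big(\frac{\alpha_0^2}{n_0+\nu_0}+\frac{\alpha_1^2}{n_1+\nu_1}\Big).
\]
\end{proposition}

\section{Comparison with Earlier Proofs}

The only earlier proof of these moment limits that we know of is the one in
\cite{ZD}. We keep its final step, which passes from convergence in probability
to expectations by continuity and boundedness. The work leading up to that step
changes in three ways.

\begin{enumerate}
\item For fixed means, \cite{ZD} expands $W(\bm_i^*)$, finds the variances of
three kinds of terms and of $\hat\delta^2$, bounds the covariances, and
reassembles $G_i^B$ from inner products. Here \eqref{dist} and \eqref{affine}
leave only squared distances. One lemma handles all of them, and $G_i^B$ appears
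as a weighted average of two limits.

\item For random means, \cite{ZD} applies the law of total variance to both
$W(\bm_i^*)$ and $\hat\delta^2$. This involves covariances of linear and
quadratic forms, and a nine-term conditional variance that is then averaged over
the prior. Here the same lemma gives the limit of the true error, and
\eqref{jensen} transfers it to the estimator. This also explains why the two
have the same limit.

\item For second moments, \cite{ZD} introduces two auxiliary Gaussian vectors.
It obtains its Theorems 4--6 by analogy and takes the conditional limit of the
true error from \cite{ZBD}. Here each moment is a choice of $f$, and the limit
of the true error is proved along the way.
\end{enumerate}

Among later arguments, the closest we know of is that of Watanabe et al.\
\cite[Lemma~2.1]{WHSP}, for the true error of a bias-corrected Euclidean
distance rule with fixed means. It too proceeds by expanding into Gaussian forms
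and computing second moments. Dobriban and Wager \cite{DW} find the limiting
true error of regularized LDA with random means by random matrix theory. Both
papers allow an unknown covariance, which we do not, and neither result concerns
the Bayesian error estimator.

\section{Conclusion}

The six limit theorems of \cite{ZD} follow from one fact about squared
distances, the affine identity \eqref{affine}, and Jensen's inequality. The
argument gives joint moments of every order and, in the unconditional case,
applies to every prior under which the distance between the classes concentrates
at a finite value, provided $F>0$. We have not rederived the Raudys-type
finite-sample approximations of \cite{ZD}, whose coefficients are themselves
variances and covariances. Their asymptotic exactness is deduced there by
comparison with the six theorems, and that deduction is unchanged.

\section*{Appendix}

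We use the weak law of large numbers and two standard facts. If random vectors
satisfy $X_p\toP x$ for a constant $x$, and a measurable function $f$ is
continuous at $x$, then $f(X_p)\toP f(x)$ (continuous mapping). If $f$ is also
bounded, then $E[f(X_p)]\to f(x)$ (bounded convergence). Thus, for each theorem,
it suffices to show that the four errors converge in probability to the stated
constants.

\begin{lemma}\label{lem}
Let $\bg\sim N(\mathbf 0,s\Sig)$ in $\mathbb R^p$, where $ps\to J<\infty$. Let
$\bv$ be independent of $\bg$, with $\|\bv\|^2\toP\ell$ for a finite constant
$\ell$. Then $\|\bv+\bg\|^2\toP\ell+J$.
\end{lemma}

\noindent\emph{Proof.}
We have $\|\bv+\bg\|^2=\|\bv\|^2+2\bv^T\Sig^{-1}\bg+\|\bg\|^2$. The middle term
is distributed as $2\sqrt s\,\|\bv\|Z$, with $Z$ standard normal and independent
of $\bv$. It tends to $0$ in probability because $s\to0$. The last term is $ps$
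times an average of $p$ independent squared standard normal variables, so it
tends to $J$ in probability. \hfill$\blacksquare$

\medskip
Whether $\bmu$ is fixed or random, $\xb_j=\bmu_j+\bg_j$, where
$\bg_j\sim N(\mathbf 0,\Sig/n_j)$ and $\bg_0$, $\bg_1$, $\bmu$ are independent.
If $\delta_{\bmu}^2\toP L$, then the lemma, applied to
$(\bmu_0-\bmu_1)+(\bg_0-\bg_1)$ with $s=1/n_0+1/n_1$, gives
\begin{equation}\label{A}
\hat\delta^2\toP L+J_0+J_1 .
\end{equation}
Next, let $\ba$ be a nonrandom point or one of the class means, and suppose that
$\eta_{\ba,\bmu_j}\toP\ell_j$ for $j=0,1$. The lemma, applied to
$(\bmu_j-\ba)+\bg_j$, gives $\eta_{\ba,\xb_j}\toP\ell_j+J_j$. By \eqref{dist},
\begin{equation}\label{B}
2(-1)^iW(\ba)\toP\ell_{i'}-\ell_i+J_{i'}-J_i .
\end{equation}

\section*{Proof of Theorem \ref{thm:C}}

By \eqref{A}, $\hat\delta^2\toP D$. Taking $\ba=\bmu_i$ in \eqref{B}, so that
$\ell_i=0$ and $\ell_{i'}=\bar\delta_{\bmu}^2$, gives $W(\bmu_i)\toP G_i$.
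Taking $\ba=\bm_i$ in \eqref{B} and substituting in \eqref{affine} gives
\[
2(-1)^iW(\bm_i^*)\toP
\frac{D+\gamma_i\big(\bar\eta_{\bm_i,\bmu_{i'}}-\bar\eta_{\bm_i,\bmu_i}
+J_{i'}-J_i\big)}{1+\gamma_i}=2(-1)^iG_i^B .
\]
Since $D>0$ and $\nu_i^*\ge n_i\to\infty$, continuous mapping in \eqref{true}
and \eqref{closed} yields $\eps_i\toP e_i$ and $\eB_i\toP e_i^B$.
\hfill$\blacksquare$

\section*{Proof of Theorem \ref{thm:U} and Corollary \ref{cor}}

Under (U), $\bmu_0-\bmu_1\sim N\big(\bm_0-\bm_1,(1/\nu_0+1/\nu_1)\Sig\big)$ and
$p/\nu_i\to J_i/\gamma_i$. Lemma~\ref{lem} gives
\[
\delta_{\bmu}^2\toP L=\bar\Delta_{\bm}^2+J_0/\gamma_0+J_1/\gamma_1 .
\]
The theorem is therefore a special case of the corollary, which we now prove.

By \eqref{A}, $\hat\delta^2\toP F>0$. Taking $\ba=\bmu_i$ in \eqref{B}, so that
$\ell_i=0$ and $\ell_{i'}=L$, gives $W(\bmu_i)\toP H_i$. Hence $\eps_i\toP h_i$
by \eqref{true}. By \eqref{jensen} and bounded convergence,
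\[
E_{\bmu,S_n}|\eB_i-h_i|\le E_{\bmu,S_n}|\eps_i-h_i|\to0,
\]
so $\eB_i\toP h_i$ as well. \hfill$\blacksquare$

\section*{Proof of Proposition \ref{prop}}

Condition on $S_n$. By \eqref{true}, $\eps_i=\Phi(T_i)$, where $T_0$ and $T_1$
are independent and $T_i$ is normal with variance $1/\nu_i^*$. Let $t_i$ be its
mean. Since $|\Phi'|\le(2\pi)^{-1/2}$,
\[
\mathrm{Var}(\eps_i\mid S_n)
\le E\big[(\Phi(T_i)-\Phi(t_i))^2\mid S_n\big]\le\frac1{2\pi\nu_i^*}.
\]
By \eqref{post} and independence,
$E[(\eB-\eps)^2\mid S_n]=\sum_i\alpha_i^2\,\mathrm{Var}(\eps_i\mid S_n)$.
Averaging over $S_n$ completes the proof. \hfill$\blacksquare$

\end{document}
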